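# The Sharp Radius of MMD Ambiguity Sets for Distributionally Robust Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust domain adaptation minimizes the worst-case risk over a Maximum Mean Discrepancy (MMD) ball centered at a reweighted source sample. Awad and Atia proved that this ball contains the target distribution with probability $1-\delta$ when the weights are the true density ratio, the ratio is at most $B$, and the radius has order $\sqrt{L}\,(B/\sqrt{n_s}+1/\sqrt{n_t})$. Here $L=\log(1/\delta)$, and $n_s,n_t$ are the sample sizes. In this paper, we determine the smallest possible radius, including its leading constant, when the ratio is unknown. Over kernels bounded by one, its square is asymptotic to $\max\{B/n_s+B^2L^2/n_s^2,\ 2L/n_t\}$, and nonnegative kernel mean matching attains it. In particular, the confidence level does not multiply the term $B/n_s$. We also remove the boundedness assumption: we give an explicit finite-sample radius for every pair of distributions, and sharp bounds on the contribution of the source sample.

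## I. Introduction

A model trained on one distribution is often used on another. Domain Adaptation (DA) by instance weighting compensates by reweighting the labeled source sample until it resembles an unlabeled target sample. Kernel Mean Matching (KMM) [2] measures this resemblance in MMD. Distributionally Robust Optimization (DRO) over an MMD ball [3] can then absorb the remaining error. The worst-case risk is a valid certificate when the ball contains the target distribution, and it is useful when the ball is small.

Awad and Atia [1] combined these ideas. Suppose that the kernel is bounded by $M$ and that the source points are weighted by the true density ratio $w\le B$. Their main result [1, Theorem 2] certifies the radius

$$
\sqrt M\left(\sqrt{\frac{B^2}{n_s}+\frac1{n_t}}+\sqrt{\frac1{n_t}}\right)\left(1+\sqrt{2L}\right),\qquad L=\log\frac1\delta. \tag{1}
$$

The analyses of KMM in [2, 4] rest on bounds of the same order.

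Known tools improve (1) in two ways. The first is to use variances. Bernstein's inequality in Hilbert space [5] gives the order $\sqrt{BL/n_s}+BL/n_s$ for the true weights, with no target term. Truncation [6, 7] handles unbounded ratios, and variance-aware bounds for mean embeddings appear in [8]. In the worst case, these bounds multiply the standard deviation by $\sqrt L$. For the true weights, the central limit theorem shows that this factor is necessary.

The second way is to optimize the weights and exploit decay of the kernel eigenvalues $\sigma_j$ [9–11]. The closest result is due to Hayakawa [10]. Without distribution shift, he shows that convex weights attain the error $O\big((\sum_{j>J}\sigma_j)^{1/2}+(J+L)/n_s\big)$. Confidence enters this bound additively. The bound can be much smaller than ours for a rapidly decaying spectrum, but it gives no rate uniformly over kernels. The expected distance from a mean to the convex hull of a sample, in general norms, is studied in [12].

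Here we ask for the best radius that is valid for all kernels bounded by $M$, as (1) is. Our contributions are the following.

1. We give an explicit radius for weights computed from the data, with no assumption on the two distributions (Theorem 3). For $w\le B$, its order is $\sqrt{B/n_s}+BL/n_s+\sqrt{L/n_t}$.
2. For an arbitrary density ratio, we identify the contribution of the source sample with its sharp constant (Theorem 5). The lower bound applies to all real weights, even those chosen with knowledge of the target distribution.
3. For an unknown ratio $w\le B$, we prove that the minimax radius at high confidence is
$$
(1+o(1))\sqrt{M\max\left\{\frac B{n_s}+\frac{B^2L^2}{n_s^2},\ \frac{2L}{n_t}\right\}},
$$
and that KMM attains it without knowing $B$ or $\delta$ (Theorem 6).

The proofs condition on the failure event and apply the chain rule for relative entropy, an idea due to Marton [13]. The additional step is to importance-weight the sample against this conditioned law. This undoes the effect of conditioning except on regions that the conditioned sample almost never visits.

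## II. Background

### A. Notation

Let $\mathcal X$ be a Euclidean space. Let $k$ be a measurable positive definite kernel on $\mathcal X$ with $k(x,x)\le M$, separable Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$, and feature map $\phi$. For finite signed measures, put $\mu_{\mathbf P}=\int\phi\,d\mathbf P$. The MMD is $d(\mathbf P,\mathbf Q)=\|\mu_{\mathbf P}-\mu_{\mathbf Q}\|$.

The letter $C$ denotes an absolute constant that may change between occurrences. All distances scale with $\sqrt M$, so the proofs take $M=1$.

### B. Domain Adaptation (DA)

We observe independent i.i.d. samples $x_1,\dots,x_{n_s}\sim\mathbf P_s$ and $x'_1,\dots,x'_{n_t}\sim\mathbf P_t$. As in the regression setting of [1], the source points carry labels $g(x_i)$, so the loss $l_h$ of a decision function $h$ is a function of $x$. We abbreviate $n=n_s$ and $\mu=\mu_{\mathbf P_t}$, and write $\mathbb E_s$ for integration against $\mathbf P_s$.

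**Density ratio.** Let $w$ be the density of the absolutely continuous part of $\mathbf P_t$ with respect to $\mathbf P_s$. For $\tau>0$, define

$$
u=\min(w,\tau),\qquad V=\mathbb E_s[u^2],\qquad \beta=1-\mathbb E_s[u]. \tag{2}
$$

Then $\mathbf P_t-u\mathbf P_s$ is a nonnegative measure of mass $\beta$. The phrase "$w\le B$" will include the assumption $\mathbf P_t\ll\mathbf P_s$. In that case, $\tau=B$ gives $\beta=0$ and $V\le B$.

**Kernel mean matching.** For $v\in\mathbb R^n$, let $\hat{\mathbf P}_v=\frac1n\sum_i v_i\delta_{x_i}$, and let $\hat{\mathbf P}_t$ be the empirical target distribution. We use

$$
\hat w\in\arg\min_{v\ge0}d(\hat{\mathbf P}_v,\hat{\mathbf P}_t),\qquad \hat{\mathbf P}_{t'}=\hat{\mathbf P}_{\hat w}. \tag{3}
$$

This is a nonnegative least-squares problem. It has a solution because finitely generated cones are closed. As in [1, Theorem 2], the center need not have mass exactly one.

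### C. Distributionally Robust Optimization (DRO)

The robust learner solves

$$
\inf_h\sup_{\mathbf Q\in\Omega_{t'}}\mathbb E^{\mathbf Q}[l_h],\qquad \Omega_{t'}=\{\mathbf Q:\ d(\mathbf Q,\hat{\mathbf P}_{t'})\le\epsilon_{t'}\},
$$

where $\mathbf Q$ ranges over probability measures. On the event $\mathbf P_t\in\Omega_{t'}$,

$$
\mathbb E^{\mathbf P_t}[l_h]\le\sup_{\mathbf Q\in\Omega_{t'}}\mathbb E^{\mathbf Q}[l_h]\quad\text{for all }h. \tag{4}
$$

## III. Ambiguity Sets with Estimated Weights

In this section, we obtain an explicit radius for the center (3). We first separate the roles of the two samples through the independent random variables

$$
D=\min_{v\ge0}d(\hat{\mathbf P}_v,\mathbf P_t),\qquad \Delta=d(\hat{\mathbf P}_t,\mathbf P_t).
$$

**Lemma 1.** *We have $d(\hat{\mathbf P}_{t'},\mathbf P_t)^2\le D^2+\Delta^2$.*

*Proof.* Place the origin at $\mu$. Let $z$ be the embedding of $\hat{\mathbf P}_t$, and let $p$ be its projection onto the closed convex set of feasible embeddings. Let $y$ be a feasible embedding with $\|y\|=D$. The projection inequality $\langle z-p,y-p\rangle\le0$ is equivalent to $\|p-(z+y)/2\|\le\|z-y\|/2$. By the parallelogram law,

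$$
\|p\|\le\frac{\|z+y\|+\|z-y\|}{2}\le\sqrt{\|z\|^2+\|y\|^2}.\qquad\blacksquare
$$

To bound $D$, it suffices to exhibit good weights. These weights serve only in the analysis, so they may depend on the event whose probability we wish to bound.

Let $A$ be an event determined by the source sample, with $\Pr(A)=e^{-\Lambda}>0$. Write $\Pr_A$ and $\mathbb E_A$ for probability and expectation conditional on $A$, and let $\mathcal F_i=\sigma(x_1,\dots,x_i)$. Under $\Pr_A$, the law of $x_i$ given $\mathcal F_{i-1}$ has $\mathbf P_s$-density

$$
q_i(x)=\frac{\Pr(A\mid x_1,\dots,x_{i-1},\,x_i=x)}{\Pr(A\mid x_1,\dots,x_{i-1})}.
$$

We set $q_i=1$ if the denominator vanishes. For $K\ge2$, define

$$
v_i=\frac{u(x_i)}{\max\{q_i(x_i),1/K\}}\in[0,K\tau],\qquad \chi_i=(1-Kq_i)_+,\qquad p_i=\mathbb E_s[\chi_i],\qquad S=\sum_{i=1}^np_i.
$$

Here $\mathbb E_s$ integrates over the argument $x$ only, so $p_i$ is $\mathcal F_{i-1}$-measurable. Finally, let $\psi(q)=q\log q-q+1\ge0$, and define the $\Pr_A$-martingale

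$$
N_j=\sum_{i\le j}\Big(\mathbb E_A[v_i\phi(x_i)\mid\mathcal F_{i-1}]-v_i\phi(x_i)\Big).
$$

**Lemma 2.** *Let $M=1$. Then the following hold.*

*(a) $\sum_i\mathbb E_A\mathbb E_s[\psi(q_i)]=\Lambda$.*

*(b) Put $b=\mu-\mathbb E_s[u\phi]$, $U_i=\mathbb E_s[u\chi_i\phi]$ and $U=nb+\sum_iU_i$. Then*

$$
n\mu-\sum_iv_i\phi(x_i)=N_n+U,\qquad \|U\|\le n\beta+\tau S.
$$

*(c) For measurable $F\ge0$, we have $\mathbb E_A[v_i^2F(x_i)\mid\mathcal F_{i-1}]\le K\,\mathbb E_s[u^2F]$. For every fixed orthogonal projection $\Pi$ of $\mathcal H$,*

$$
\big(\mathbb E_A\|\Pi N_n\|^2\big)^{1/2}\le\sqrt{n\,\mathbb E_s[u^2\|\Pi\phi\|^2]}+\tau\sqrt{K\Lambda}.
$$

*Proof.* The relative entropy of $\Pr_A$ with respect to $\Pr$ is $\Lambda$. The chain rule and $\mathbb E_s[q_i]=1$ give (a).

Since $q_i/\max\{q_i,1/K\}=1-\chi_i$,

$$
\mathbb E_A[v_i\phi(x_i)\mid\mathcal F_{i-1}]=\mathbb E_s[u(1-\chi_i)\phi]=\mu-b-U_i.
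$$

Together with $\|b\|\le\beta$ and $\|U_i\|\le\tau p_i$, this proves (b).

For (c), let $\omega(q)=\sqrt q/\max\{q,1/K\}$. The conditional expectation in (c) equals $\mathbb E_s[u^2\omega(q_i)^2F]$, and $\omega\le\sqrt K$. This proves the first claim. Moreover,

$$
\omega(q)\le1+\sqrt K\,|1-\sqrt q|\le1+\sqrt{K\psi(q)}.
$$

For $q\ge1/K$, the first inequality follows from $\omega(q)=1+(1-\sqrt q)/\sqrt q$. For $q<1/K$, its right side is at least $\sqrt K$. The second inequality follows from $q\log q\ge2q-2\sqrt q$.

Martingale increments are orthogonal, so

$$
\mathbb E_A\|\Pi N_n\|^2\le\sum_i\mathbb E_A\mathbb E_s\big[u^2\omega(q_i)^2\|\Pi\phi\|^2\big].
$$

Minkowski's inequality, the bound $u\|\Pi\phi\|\le\tau$, and (a) complete the proof. $\blacksquare$

**Theorem 3.** *Let $\mathbf P_s,\mathbf P_t$ be arbitrary. Fix $\tau>0$ and $\delta\in(0,1)$, put $L=\log(2/\delta)$, and set*

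$$
\epsilon_{t'}^2=M\left(\sqrt{\frac V{n_s}}+\beta+\frac{\tau(2L+1)}{n_s}\right)^2+\frac{M(1+\sqrt{2L})^2}{n_t}. \tag{5}
$$

*With probability at least $1-\delta$, we have $\mathbf P_t\in\Omega_{t'}$ and (4) holds. If $w\le B$, one may replace $(V,\beta,\tau)$ by $(B,0,B)$.*

*Proof.* We show that, for every $L>0$,

$$
\Pr(D>\epsilon_s)\le e^{-L},\qquad \epsilon_s=\sqrt{V/n}+\beta+\tau(2L+1)/n. \tag{6}
$$

Suppose not. Apply Lemma 2 with $A=\{D>\epsilon_s\}$ and $K=2$, so that $\Lambda<L$. The tangent to the convex function $\psi$ at $e^{-3/2}$ gives

$$
\psi(q)\ge1-e^{-3/2}-\tfrac32q\ge\tfrac34(1-2q).
$$

Hence $\mathbb E_AS\le\frac43L$ by (a). The weights $v_i$ are feasible, so (b) and (c) give

$$
n\epsilon_s<\mathbb E_A[nD]\le\mathbb E_A\|N_n+U\|\le\sqrt{nV}+\tau\sqrt{2L}+n\beta+\tfrac43\tau L.
$$

Since $\sqrt{2L}\le\frac23L+\frac34$, the right side is at most $n\epsilon_s$. This contradiction proves (6).

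Next, $\mathbb E\Delta\le n_t^{-1/2}$, and changing one target point changes $\Delta$ by at most $2/n_t$. McDiarmid's inequality, used as in [14, Proposition A.1], gives $\Delta\le(1+\sqrt{2L})/\sqrt{n_t}$ with probability at least $1-e^{-L}$. A union bound and Lemma 1 finish the proof. $\blacksquare$

The weights (3) do not depend on $\tau$, so (5) may be minimized over $\tau$. If nothing is known about $w$, one can use the observable radius

$$
d(\hat{\mathbf P}_{t'},\hat{\mathbf P}_t)+\sqrt{M/n_t}\,(1+\sqrt{2L}).
$$

On the event in the proof, this radius covers $\mathbf P_t$ by the triangle inequality. It is also at most $\sqrt5\,\epsilon_{t'}$ there, because its first term is at most $D+\Delta$.

The proof uses only weights in $[0,2\tau]$. Theorem 3 therefore remains valid if this box constraint is added to (3).

## IV. Sharp Radius for an Arbitrary Density Ratio

In this section, we show that the fluctuation $N_n$ and the drift $U$ combine in squares, each with constant one. After removing a few leading directions, the two vectors are nearly orthogonal.

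**Lemma 4.** *Let $M=1$, $L,\tau>0$ and $T=\beta+\tau L/n$. Let $r$ satisfy $r^2\ge V/n+T^2$ and $r\ge\tau/n$. Fix $e\in\mathcal H$ with $\|e\|\le1$, and put $V_e=\mathbb E_s[u^2(1-\langle e,\phi\rangle^2)]$. With probability at least $1-\exp(-L)$,*

$$
D^2\le\frac{V_e}{n}+T^2+C\theta r^2,\qquad \theta=\Big(\frac{\tau}{nr}\Big)^{1/12}. \tag{7}
$$

*Proof.* By (6), $D\le4r$ with the required probability. We may therefore assume that $\theta$ is smaller than a suitable absolute constant. Set $K=\theta^{-2}$ and $J=\lceil\theta^{-10}\rceil$. We will use

$$
\tau=\theta^{12}nr,\qquad nV\le n^2r^2,\qquad L\le\theta^{-12}.
$$

The operator $\Gamma=\mathbb E_s[u^2\phi\otimes\phi]$ has trace at most $V$. Let $\mathcal H_1$ be spanned by $e$ and the $J$ leading eigenvectors of $\Gamma$ (all of them, if there are fewer). Let $\Pi$ project onto $\mathcal H_1^\perp$. Then

$$
\|\Pi\Gamma\Pi\|\le V/J,\qquad \|\Pi\phi\|^2\le1-\langle e,\phi\rangle^2. \tag{8}
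$$

Let $\epsilon>0$ satisfy $\Pr(D>\epsilon)>\exp(-L)$. It suffices to show that $\epsilon^2$ is smaller than the right side of (7).

*Step 1: the conditioning event.* On $\{D>\epsilon\}$, write the difference between $\mu$ and its projection onto the cone generated by the $\phi(x_i)$ as $Df$. Then

$$
\|f\|=1,\qquad\langle f,\mu\rangle=D,\qquad\langle f,\phi(x_i)\rangle\le0\quad\text{for all }i.
$$

The unit ball of $\mathcal H_1$ has a $\theta$-net with at most $(3/\theta)^{J+1}$ points. Hence there is a deterministic $f_0$ such that the event

$$
A=\{D>\epsilon,\ \|(I-\Pi)f-f_0\|\le\theta\}
$$

satisfies

$$
\Lambda\le L+(J+1)\log(3/\theta)\le L+C\theta^{-11}.
$$

Apply Lemma 2 to this event. On $A$,

$$
n\epsilon<\Big\langle f,\ n\mu-\sum_iv_i\phi(x_i)\Big\rangle\le\|\Pi N_n+U\|+\langle f_0,N_n\rangle+\theta\|N_n\|.
$$

We have $\mathbb E_AN_n=0$ and $\tau\sqrt{K\Lambda}\le C\theta^5nr$. By Lemma 2(c), $\mathbb E_A\|N_n\|\le Cnr$. Therefore

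$$
n\epsilon<\big(\mathbb E_A\|\Pi N_n+U\|^2\big)^{1/2}+C\theta nr. \tag{9}
$$

Lemma 2(c) and (8) also give

$$
\mathbb E_A\|\Pi N_n\|^2\le nV_e+C\theta n^2r^2. \tag{10}
$$

*Step 2: the drift.* Write $\|\cdot\|_2$ for the norm of $L^2(\Pr_A)$. Put

$$
G=\sum_i\chi_i(x_i),\qquad Y=(1-1/K)S-G\log K.
$$

Since $0\le\chi_i\le1$, convexity gives

$$
\mathbb E_s[K^{-\chi_i}]\le1-(1-1/K)p_i\le\exp\big(-(1-1/K)p_i\big).
$$

Thus $\mathbb E\exp(Y)\le1$ under the unconditioned law. It follows that $\Pr_A(Y>\Lambda+t)\le\exp(-t)$ for $t\ge0$, and so $\|Y_+\|_2\le\Lambda+2$.

Under $\Pr_A$, the conditional mean and variance of $\chi_i(x_i)$ are both at most $\mathbb E_s[q_i\chi_i]\le p_i/K$. Splitting $G$ into its predictable and martingale parts gives

$$
\|G\|_2\le\|S\|_2/K+\sqrt{\|S\|_2/K}\le2\|S\|_2/K+1.
$$

Since $(1-1/K)S\le Y_++G\log K$, we obtain

$$
\Big(1-\frac{1+2\log K}{K}\Big)\|S\|_2\le\Lambda+2+\log K.
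$$

Hence $\|S\|_2\le L+C\theta^{-11}$. By Lemma 2(b),

$$
\mathbb E_A\|U\|^2\le(nT+C\theta nr)^2\le n^2T^2+C\theta n^2r^2. \tag{11}
$$

*Step 3: the cross term.* Let $Z_j(x)=\langle N_j,\Pi\phi(x)\rangle$. Since $b$ is deterministic and $U_i$ is $\mathcal F_{i-1}$-measurable,

$$
\mathbb E_A\langle\Pi N_n,U\rangle=\sum_i\mathbb E_A\langle\Pi N_{i-1},U_i\rangle=\sum_i\mathbb E_A\mathbb E_s[u\chi_iZ_{i-1}].
$$

Fix $x$ and put $s=\theta^4nr$. The increments of the martingale $Z_j(x)$ are bounded by $2K\tau\le2s$. By Lemma 2(c) and (8), their conditional variances are at most $KV/J\le s^2/n$. Thus $\mathbb E_AZ_j(x)^2\le s^2$, and expanding the fourth power gives

$$
\mathbb E_AZ_j(x)^4\le\mathbb E_AZ_{j-1}(x)^4+\frac{s^2}{n}(6s^2+8s^2+4s^2).
$$

Consequently $\mathbb E_AZ_j(x)^4\le18s^4$ for all $j\le n$. Now use $u\le\sqrt{\tau u}$, Hölder's inequality and $\chi_i^{4/3}\le\chi_i$:

$$
\begin{aligned}
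|\mathbb E_A\langle\Pi N_n,U\rangle|
&\le\sqrt\tau\,\Big(\sum_i\mathbb E_A\mathbb E_s[u^2Z_{i-1}^4]\Big)^{1/4}(\mathbb E_AS)^{3/4}\\
&\le C\sqrt\tau\,(nV)^{1/4}s\,\theta^{-9}\le C\theta^{6+4-9}n^2r^2=C\theta n^2r^2.
\end{aligned} \tag{12}
$$

Substituting (10)–(12) into (9) and squaring proves the claim. $\blacksquare$

We now choose the truncation level. Let $1\le L\le n$, and let $\tau>0$ be an upper $L/n$-quantile of $w$:

$$
\mathbf P_s(w>\tau)\le L/n\le\mathbf P_s(w\ge\tau).
$$

Such a level exists whenever $L/n<\mathbf P_s(w>0)$. Define

$$
T=\beta+\frac{\tau L}{n},\qquad r^2=\frac Vn+T^2,\qquad \eta=\frac{T}{Lr}\le\frac1L. \tag{13}
$$

If $\mathbf P_s$ is atomless, then $T$ is the largest target mass of a set of source mass $L/n$. Indeed, $\mathbf P_t(E)\le\beta+\tau\mathbf P_s(E)$ for every $E$. Equality holds for a set $E_0$ of source mass $L/n$ made of $\{w>\tau\}$, part of $\{w=\tau\}$, and a $\mathbf P_s$-null set carrying the singular part of $\mathbf P_t$.

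At constant confidence, $r^2$ has the same form as the minimax mean squared error that Ma, Zhu, Jiao and Wainwright [15] obtained, up to constants, for scalar off-policy evaluation.

**Theorem 5.** *Let $L=\log(1/\delta)\in[1,n_s]$, and let $r,\eta$ be given by (13).*

*(i) For every kernel bounded by $M$, with probability at least $1-\delta$,*

$$
D^2\le(1+C\eta^{1/12})\,Mr^2.
$$

*(ii) If $\mathbf P_s$ is atomless, there is a kernel bounded by $M$ for which, with probability greater than $\delta$,*

$$
\inf_{v\in\mathbb R^{n_s}}d(\hat{\mathbf P}_v,\mathbf P_t)^2\ge(1-13\eta-4L/n_s)\,Mr^2.
$$

*Proof.* We have $\tau/n\le T/L=\eta r$. Part (i) is therefore Lemma 4 with the vector $e=0$.

For (ii), let $E\subseteq E_0$ consist of the singular carrier and the points where $w$ is largest, with $\mathbf P_s(E)=1-\exp(-(L-1)/n)$. Its target mass $t$ satisfies

$$
t\ge\frac{\mathbf P_s(E)}{L/n}\,T\ge\Big(1-\frac1L-\frac Ln\Big)T,
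\qquad\text{so}\qquad
t^2\ge T^2-2\Big(\eta+\frac Ln\Big)r^2. \tag{14}
$$

Partition $E^c$ into finitely many cells, indexed from $1$, and let $j(x)$ be the cell of $x$. Since $\mathbf P_s$ is atomless and $\mathbf P_t\ll\mathbf P_s$ on $E^c$, the cells can be taken so small that:

- each has target mass at most $\eta r^2/\tau$;
- $n$ independent points from $\mathbf P_s(\cdot\mid E^c)$ fall in distinct cells with probability at least $3/4$.

Using orthonormal vectors $e_*,e_0,e_1,\dots$, define the kernel through the feature map

$$
\phi(x)=e_0\quad(x\in E),\qquad
\phi(x)=\frac{e_{j(x)}+\sqrt\eta\,(u(x)/\tau)\,e_*}{\sqrt{1+\eta}}\quad(x\notin E).
$$

Clearly $\|\phi\|\le1$.

The source sample misses $E$ with probability $\exp(1-L)>2\delta$. Conditional on this, $n^{-2}\sum_iu(x_i)^2$ has mean at most $(V/n)\exp(L/n)\le V/n+2(L/n)r^2$. Its variance is at most $3(\tau/n)^2V/n\le3\eta^2r^4$. By Chebyshev's inequality, with conditional probability at least $3/4$,

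$$
n^{-2}\sum_iu(x_i)^2\le V/n+(4\eta+2L/n)r^2. \tag{15}
$$

Hence, with probability greater than $\delta$, the sample misses $E$, occupies distinct cells, and satisfies (15). On this event, the vector

$$
f=te_0+\frac{\tau}{n\sqrt\eta}\,e_*-\frac1n\sum_iu(x_i)\,e_{j(x_i)}
$$

is orthogonal to every $\phi(x_i)$, and

$$
\|f\|^2\le t^2+V/n+(5\eta+2L/n)r^2.
$$

Also, $\frac1n\int_{E^c}u\,d\mathbf P_t\ge V/n-\tau^2L/n^2\ge V/n-\eta r^2$. The bound on the cell masses then gives

$$
\langle f,\mu\rangle\ge t^2+\frac{V/n-2\eta r^2}{\sqrt{1+\eta}}\ge t^2+V/n-3\eta r^2.
$$

For any $y$ in the span of the $\phi(x_i)$, expanding $\|\mu-y-f\|^2\ge0$ yields

$$
\|\mu-y\|^2\ge2\langle f,\mu\rangle-\|f\|^2\ge t^2+V/n-(11\eta+2L/n)r^2.
$$

Combining this with (14) proves (ii). $\blacksquare$

The two bounds agree to first order, uniformly over the distributions, when $\delta\to0$ and $L/n_s\to0$.

They also agree for fixed $\delta$ and a fixed pair with $\mathbf P_t\ll\mathbf P_s$ and $\mathbb E_s[w^2]<\infty$. In that case $V\to\mathbb E_s[w^2]$, while Cauchy–Schwarz gives $T^2\le(L/n_s)\,\mathbb E_s[w^2\mathbf 1_{E_0}]=o(1/n_s)$. The source radius is then asymptotic to $\sqrt{M\,\mathbb E_s[w^2]/n_s}$, which does not depend on $\delta$.

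The lower bound persists for characteristic kernels. If $k_0$ is characteristic and bounded by $M$, then so is $(1-\gamma)k+\gamma k_0$ for $0<\gamma<1$. Its squared distances are at least $1-\gamma$ times those of $k$.

## V. Minimax Radius for a Bounded Density Ratio

We return to the assumption of [1] and account for both samples. Call $\epsilon$ *achievable* if, for every kernel bounded by $M$, some rule maps the two samples to weights $v\in\mathbb R^{n_s}$ such that

$$
\Pr\big(d(\hat{\mathbf P}_v,\mathbf P_t)\le\epsilon\big)\ge1-\delta\quad\text{for every pair with }w\le B.
$$

The rule may be randomized and may depend on $k$, $B$ and $\delta$. Let $\epsilon^*$ be the infimum of the achievable radii.

We use Bousquet's inequality [16, Theorem 2.3]. Let $Z=\sup_f\sum_{i=1}^\ell f(X_i)$, where the $X_i$ are i.i.d. and $f$ ranges over a countable class of centered functions with $|f|\le c$ and variance at most $\lambda$. Then, for $y\ge0$,

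$$
\Pr\Big(Z>\mathbb EZ+\sqrt{2y(\ell\lambda+2c\,\mathbb EZ)}+cy/3\Big)\le\exp(-y). \tag{16}
$$

**Theorem 6.** *Let $L=\log(1/\delta)$ and*

$$
\rho^2=\max\left\{\frac B{n_s}+\frac{B^2L^2}{n_s^2},\ \frac{2L}{n_t}\right\}.
$$

*Along every sequence of parameters $(n_s,n_t,B,\delta)$ with $B\ge2$, $\delta\to0$ and $\rho\to0$,*

$$
\epsilon^*=(1+o(1))\sqrt M\,\rho.
$$

*The weights (3) attain this radius. That is, for some $\epsilon_{t'}=(1+o(1))\sqrt M\rho$ independent of the kernel and the distributions, $\mathbf P_t\in\Omega_{t'}$ and (4) hold with probability at least $1-\delta$.*

*Proof.* *Upper bound.* Put $m=n_s/B$ and $L'=L+\log(2L)=(1+o(1))L$. Let $\lambda\in[0,1]$ be the largest eigenvalue of $\int\phi\otimes\phi\,d\mathbf P_t$, with unit eigenvector $e$.

Apply Lemma 4 with this $e$, with $\tau=B$, and with $r^2=1/m+L'^2/m^2$. Then $V_e\le B(1-\lambda)$ and $\theta\le L^{-1/12}$. Hence, for $0\le x\le L'$,

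$$
\Pr\big(D^2>F_s(x)\big)\le\exp(-x),\qquad F_s(x)=\frac{1-\lambda}{m}+\frac{x^2}{m^2}+CL^{-1/12}\rho^2.
$$

Next, apply (16) to the functions $\langle f,\phi-\mu\rangle$, with $f$ in a countable dense subset of the unit ball. Here $Z=n_t\Delta$, $c=2$ and $\mathbb EZ\le\sqrt{n_t}$, and the variances are at most $\lambda$. Since $\sqrt{8y}\,n_t^{-3/4}\le n_t^{-1/2}+2y/n_t$,

$$
\Pr\big(\Delta^2>F_t(y)\big)\le\exp(-y),\qquad F_t(y)=\left(\sqrt{\frac{2\lambda y}{n_t}}+\frac2{\sqrt{n_t}}+\frac{3y}{n_t}\right)^2.
$$

Because $L\to\infty$ and $L/n_t\to0$, we have $F_t(y)=2\lambda y/n_t+o(\rho^2)$, uniformly in $\lambda\le1$ and $y\le L'$.

Extend $F_s$ and $F_t$ by $+\infty$ beyond $L'$. Since $D$ and $\Delta$ are independent, $D^2+\Delta^2$ is stochastically dominated by $F_s(\xi_1)+F_t(\xi_2)$, where $\xi_1,\xi_2$ are independent standard exponential variables. For large $L$,

$$
\Pr(\xi_1+\xi_2>L')=(1+L')\exp(-L')\le\delta.
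$$

By Lemma 1, with probability at least $1-\delta$,

$$
d(\hat{\mathbf P}_{t'},\mathbf P_t)^2\le\max_{\substack{x,y\ge0\\x+y\le L'}}\left\{\frac{1-\lambda}{m}+\frac{x^2}{m^2}+\frac{2\lambda y}{n_t}\right\}+o(\rho^2).
$$

The function in braces is convex and nondecreasing in each variable, so its maximum is attained at $(L',0)$ or $(0,L')$. The first value is at most $1/m+L'^2/m^2$. The second is a convex combination of $1/m$ and $2L'/n_t$. Both are at most $(1+o(1))\rho^2$.

*Lower bound from the source sample.* Let $\mathbf P_s$ be atomless. Let $w=B$ on a set of source mass $1/B$, and $w=0$ elsewhere. Eventually $L/n_s\le1/B$, so (13) applies with $\tau=V=B$ and $T=BL/n_s$. Theorem 5(ii) gives

$$
(\epsilon^*)^2\ge(1-o(1))\big(B/n_s+B^2L^2/n_s^2\big).
$$

*Lower bound from the target sample.* We use Le Cam's two-point method. Let $\mathbf P_s$ be uniform on two points, on which a scalar feature $\phi$ takes the values $\pm1$. Fix $\gamma\in(0,1)$, put $a=\gamma\sqrt{2L/n_t}\to0$, and consider the ratios $w_\pm=1\pm a\phi\le B$. The two target embeddings are $\pm a$, and the source sample has the same law in both cases.

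Let $W=\sum_j\phi(x'_j)$. Relative to $\mathbf P_s^{n_t}$, the target sample has likelihood ratios

$$
(1-a^2)^{n_t/2}\exp(\pm W\operatorname{artanh}a).
$$

The event $|W|\le2\sqrt{n_t}$ has $\mathbf P_s^{n_t}$-probability at least $3/4$. On it, both likelihood ratios are at least $\exp(-(\gamma^2+o(1))L)$. The two error probabilities of any test therefore eventually sum to more than $2\delta$.

An achievable radius below $a$ would give a test with both errors at most $\delta$. Hence $\epsilon^*\ge a$ eventually. Since $\gamma<1$ was arbitrary, the proof is complete. $\blacksquare$

## VI. Generalization Bound

The new radii carry over to the regression problem of [1]. Let $\|\cdot\|_\sigma$ be the RKHS norm of the Gaussian kernel of bandwidth $\sigma$, and let $l_h=(h-g)^2$. Compute (3) with the Gaussian kernel of bandwidth $\sigma/\sqrt2$, for which $M=1$.

**Corollary 7.** *Suppose that $\|g\|_\sigma\le R$, and let $\epsilon_{t'}$ be the radius of Theorem 3 or, under its assumptions, Theorem 6. With probability at least $1-\delta$, every $h$ with $\|h\|_\sigma\le R$ satisfies*

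$$
\Big|\mathbb E^{\mathbf P_t}[l_h]-\frac1{n_s}\sum_i\hat w_i\,l_h(x_i)\Big|\le4R^2\epsilon_{t'}.
$$

*Proof.* The product inequality $\|f_1f_2\|_{\sigma/\sqrt2}\le\|f_1\|_\sigma\|f_2\|_\sigma$ of [3, Theorem 4.1] gives $\|l_h\|_{\sigma/\sqrt2}\le4R^2$. The left side equals $|\langle l_h,\mu-\mu_{\hat{\mathbf P}_{t'}}\rangle|$. Apply Cauchy–Schwarz on the event $\mathbf P_t\in\Omega_{t'}$. $\blacksquare$

## VII. Conclusion and Future Work

We determined how small an MMD ball around a reweighted source sample can be while still containing the target distribution. The source sample contributes a variance term and the target mass of a region that it may miss entirely, and these two terms add in squares. For a bounded unknown ratio, the minimax radius is asymptotically the larger of the source and target contributions. Nonnegative KMM attains it.

The optimality statements are worst-case over kernels, and a particular kernel may permit a smaller radius. The exponent $1/12$ in the remainder has not been optimized. The exact constant at fixed $\delta$, when the source and target contributions are comparable, is not determined here. Finally, our kernel acts on the covariates. Label noise cannot be balanced using unlabeled target data and requires a separate term.
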